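# Limits of matrix-parameter acceleration of Hermitian and skew-Hermitian splitting iterations for saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the accelerated Hermitian and skew-Hermitian splitting (AHSS) iteration of Bai and Golub can be improved when its first scalar parameter is replaced by an arbitrary Hermitian positive-definite matrix. The saddle-point matrix has a Hermitian positive-definite leading block of order $p$ and a zero trailing block of order $q$. The Schur complement preconditioner is prescribed up to a scalar factor and leaves a condition number at most $\kappa$. We prove that every such problem has parameters for which the stationary iteration terminates in
$$k_*=\left\lceil\frac{p}{p-q+1}\right\rceil+\left\lceil\frac{q}{p-q+1}\right\rceil$$
steps, and that this is the best worst-case bound when $\kappa>8k_*^4$. With parameters optimized for each problem and tolerance $\varepsilon$, the worst-case number of steps in the natural norm of the iteration is asymptotic to
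$$\min\{k_*,\ 2^{-1/2}\kappa^{1/4}\log^{3/4}(1/\varepsilon)\}$$
as $\varepsilon\to0$ with $\log(1/\varepsilon)=o(\kappa)$. Thus the asymptotic convergence factor can always be reduced to zero, yet the fourth root of $\kappa$ cannot be removed from the worst-case step count when $k_*$ is large. The parameters are built from full spectral information.

*Keywords:* saddle-point problem; Hermitian and skew-Hermitian splitting; matrix parameter; finite termination; lower bound.

## 1. Introduction

This paper concerns splitting iterations for the linear system
$$Ax\equiv\begin{bmatrix}B&E\\-E^*&O\end{bmatrix}\begin{bmatrix}y\\z\end{bmatrix}=b,\tag{1.1}$$
with a Hermitian positive-definite block $B\in\mathbb C^{p\times p}$ and a block $E\in\mathbb C^{p\times q}$ of rank $q\ge1$. A Hermitian positive-definite preconditioner $C$ for the Schur complement is given. We write $\sigma_1^2\le\dots\le\sigma_q^2$ for the eigenvalues of $C^{-1}E^*B^{-1}E$, and $\kappa$ for an upper bound on $\sigma_q^2/\sigma_1^2$. These assumptions hold throughout.

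The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai *et al.* (2003) was adapted to (1.1) by Benzi & Golub (2004) and Bai *et al.* (2004). Bai & Golub (2007) introduced its accelerated (AHSS) form, which uses the shift matrix $\operatorname{diag}(\alpha B,\beta C)$. They showed that, when $\kappa=\sigma_q^2/\sigma_1^2$, the best scalars $\alpha,\beta>0$ give the convergence factor
$$\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}.\tag{1.2}$$
For large $\kappa$, reducing every error by a factor $\varepsilon$ therefore takes at least $(\frac12+o(1))\kappa^{1/4}\log(1/\varepsilon)$ steps. Optimal scalar parameters were studied further by Bai (2009), and a four-parameter scheme was proposed by Noormohammadi Pour & Sadeghi Goughery (2017). Convergence with general positive-definite shift matrices was analysed by Bai *et al.* (2007).

The factor (1.2) is obtained by tuning the leading block of the shift separately, with no improvement of $C$. It is natural to ask how much more that block can deliver. We therefore replace $\alpha B$ by an arbitrary Hermitian positive-definite matrix $P$, and keep $\beta C$ as the second block. The latter restriction is essential to the question, since the shift $\operatorname{diag}(B,E^*B^{-1}E)$ solves (1.1) in two steps.

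Put
$$r=p-q+1,\qquad k_*=\lceil p/r\rceil+\lceil q/r\rceil.\tag{1.3}$$
In this paper we show that some pair $(P,\beta)$ gives termination in $k_*$ steps, however poor $C$ is. In particular, three steps suffice if $p\ge2q-1$, and $2q$ steps suffice if $p=q$. In the other direction, we give problems on which the $k$th power of the iteration matrix has norm at least $1-(8k^4/\kappa)^{1/5}$ for all $k<k_*$ and all $(P,\beta)$. Finally, for parameters tuned to the problem and the tolerance, we find the worst-case step count
$$(1+o(1))\min\{k_*,\ 2^{-1/2}\kappa^{1/4}\log^{3/4}(1/\varepsilon)\}\tag{1.4}$$
as $\varepsilon\to0$ with $\log(1/\varepsilon)=o(\kappa)$, uniformly in $p$ and $q$. Errors are measured in the usual norm of HSS theory, defined in (2.2). The lower bounds also hold in the Euclidean norm and in every block-diagonal energy norm.

Several of our tools have precedents. Quadratic eigenvalue problems were used in the analysis of HSS by Simoncini & Benzi (2004). The power of non-modal damping to relocate the eigenvalues of a quadratic pencil is known from Veselić (1988) and Freitas & Lancaster (1999). The inverse problem that arises here has different data, and definiteness must be preserved in it. Our solution borrows the bordering idea of Mirsky (1958) and is in the spirit of the orthogonal-frame theorem of Yamabe & Yujobô (1950). Function-theoretic bounds for powers of contractions, such as Lemma 4.1, are classical; see Pták & Young (1980).

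Section 2 describes the iteration. Section 3 proves finite termination, and Section 4 proves the upper and lower bounds that lead to (1.4). Section 5 gives an explicit example, Section 6 treats a norm independent of the parameters, and Section 7 contains concluding remarks.

## 2. The matrix-parameter AHSS iterations

Let $A_H$ and $A_S$ be the Hermitian and skew-Hermitian parts of $A$.

**The matrix-parameter AHSS iteration method.** Choose a Hermitian positive-definite $P\in\mathbb C^{p\times p}$ and $\beta>0$, and set $\Lambda=\operatorname{diag}(P,\beta C)$. Starting from $x^{(0)}$, solve for $k=0,1,\dots$
$$\begin{cases}(\Lambda+A_H)x^{(k+\frac12)}=(\Lambda-A_S)x^{(k)}+b,\\(\Lambda+A_S)x^{(k+1)}=(\Lambda-A_H)x^{(k+\frac12)}+b.\end{cases}\tag{2.1}$$

The choice $P=\alpha B$ gives the AHSS method. We denote the iteration matrix by $\mathcal L=\mathcal L(P,\beta)$. The *natural norm* is
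$$|||x|||=\|\Lambda^{-1/2}(\Lambda+A_S)x\|=\|\Lambda^{-1/2}(\Lambda-A_S)x\|,\tag{2.2}$$
where $\|\cdot\|$ is the Euclidean norm. The same symbols denote the induced matrix norms.

In the scaled variable $\Lambda^{1/2}x$ the shift is the identity, and the two parts of $A$ become
$$\mathcal H=\begin{bmatrix}H&O\\O&O\end{bmatrix},\qquad\mathcal S=\begin{bmatrix}O&F\\-F^*&O\end{bmatrix},$$
where
$$H=P^{-1/2}BP^{-1/2},\qquad F=P^{-1/2}E(\beta C)^{-1/2}.\tag{2.3}$$
Define
$$W=(I-\mathcal H)(I+\mathcal H)^{-1},\qquad Q=(I-\mathcal S)(I+\mathcal S)^{-1},\qquad T=QW.$$
Then $W$ is a Hermitian contraction and $Q$ is unitary. The change of variable $(I-\mathcal S)\Lambda^{1/2}$ carries $\mathcal L$ to $T$, so
$$|||\mathcal L^k|||=\|T^k\|\le1.$$

Let $J=\operatorname{diag}(I_p,-I_q)$ and $\Omega=JQ^{-1}$. Since $J\mathcal SJ=-\mathcal S$, the matrix $\Omega$ is Hermitian and unitary. The matrix $\Omega T=JW$ is Hermitian too. Hence
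$$\Omega T^{i+j}=(T^i)^*\,\Omega\,T^j\qquad(i,j\ge0).\tag{2.4}$$

**Lemma 2.1** If a vector norm $\|\cdot\|_\diamond$ is invariant under $(y,z)\mapsto(y,-z)$, then $|||\mathcal L^k|||\le\|\mathcal L^k\|_\diamond$.

*Proof.* The above change of variable carries $J\mathcal L^k$ to $\Omega T^k$, which is Hermitian by (2.4). So $\|T^k\|$ equals the spectral radius of $J\mathcal L^k$. This is at most $\|J\mathcal L^k\|_\diamond=\|\mathcal L^k\|_\diamond$. □

By a *pair* $(H,F)$ we mean a Hermitian positive-definite $H$ and a matrix $F$ of full column rank, of any compatible sizes. Each pair defines a contraction $T$ as above. The *weights* of the pair are the reciprocals of the eigenvalues of $F^*H^{-1}F$. The weights of (2.3) are
$$\mu_i=\beta/\sigma_i^2,\qquad i=1,\dots,q.$$
They are the only constraint on that pair.

**Lemma 2.2** Fix $\beta>0$. Let $(H,F)$ be a pair with $F\in\mathbb C^{p\times q}$ and weights $\beta/\sigma_i^2$. Then, up to unitary changes of basis in $\mathbb C^p$ and $\mathbb C^q$, it is the pair (2.3) for some $P$. If $B,E,C,H,F$ are real, then $P$ can be taken real.

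*Proof.* The matrices $H^{-1/2}F$ and $B^{-1/2}E(\beta C)^{-1/2}$ have the same singular values. Hence $H^{-1/2}F=U^*B^{-1/2}E(\beta C)^{-1/2}V$ with unitary $U,V$, which can be taken real for real data. Set $X=B^{-1/2}UH^{1/2}$ and $P=(XX^*)^{-1}$. Then $P^{1/2}X$ is unitary, $X^*BX=H$ and $X^*E(\beta C)^{-1/2}V=F$. □

The weights of a direct sum of pairs are those of the summands taken together. Its matrix $T$ is, up to a permutation, the direct sum of theirs. We allow the *trivial pair*, in which $H=1$ and $F$ is of size $1\times0$. It has no weights, and $T=0$.

## 3. Finite termination

The matrices constructed in this section are real, and $M[u]$ stands for $u^TMu$.

A *design* $(D,G)$ consists of a symmetric positive-definite $D\in\mathbb R^{n\times n}$ and a matrix $G\in\mathbb R^{m\times n}$ of rank $m$. With it we associate
$$N=I+G^TG,\qquad\Gamma=I+GG^T,\qquad R=(GD^{-1}G^T)^{-1}$$
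and the pair $H=N^{-1/2}DN^{-1/2}$, $F=G^T$.

**Lemma 3.1** The weights of this pair are the eigenvalues of $\Gamma^{-1}R$. The eigenvalues of $T$ are $(1-\nu)/(1+\nu)$, where $\nu$ runs over the zeros of the polynomial
$$\chi(\nu)=\nu^{m-n}\det(\nu^2I-\nu D+G^TG).$$

*Proof.* Since $GN^{1/2}=\Gamma^{1/2}G$, we have $F^TH^{-1}F=\Gamma^{1/2}R^{-1}\Gamma^{1/2}$. This gives the first statement.

Next, $T$ is similar to $(I+X)^{-1}(I-X)$ with $X=(I+\mathcal{HS})^{-1}(\mathcal H+\mathcal S)$. As $\det(I+\mathcal{HS})=1$,
$$\det(\nu I-X)=\det\begin{bmatrix}\nu I-H&(\nu H-I)F\\F^T&\nu I\end{bmatrix}=\nu^{m-n}\det\big(\nu^2I-\nu H(I+FF^T)+FF^T\big).\tag{3.1}$$
Conjugating the last matrix by $N^{1/2}$ gives $\chi$. □

We enlarge designs by bordering. For $a\in\mathbb R^n$ and $\zeta>0$, put
$$D'=\begin{bmatrix}D&a\\a^T&2\zeta\end{bmatrix},\qquad G'=\begin{bmatrix}G&0\\a^T&\zeta\end{bmatrix}.\tag{3.2}$$

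**Lemma 3.2** If $D^{-1}[a]<2\zeta$, then (3.2) is a design, and its polynomial is $(\nu-\zeta)^2\chi(\nu)$. Moreover, put $e=(N^{-1}+\zeta^{-1}D^{-1})a$ and $\tilde x=x+\xi GN^{-1}a$, where $x\in\mathbb R^m$ and $\xi\in\mathbb R$. Then
$$\begin{aligned}\Gamma'[(x,\xi)]&=\Gamma[\tilde x]+\xi^2\big(1+\zeta^2+N^{-1}[a]\big),\\R'[(x,\xi)]&=R[\tilde x-\xi Ge]+\xi^2\big(2\zeta^{-1}-\zeta^{-2}D^{-1}[a]\big).\end{aligned}\tag{3.3}$$

*Proof.* The hypothesis says that $D'$ is positive definite, and $G'$ clearly has full row rank. If $K(\nu)=\nu^2I-\nu D+G^TG$, then the new pencil is
$$\begin{bmatrix}K(\nu)+aa^T&-(\nu-\zeta)a\\-(\nu-\zeta)a^T&(\nu-\zeta)^2\end{bmatrix},$$
whose determinant is $(\nu-\zeta)^2\det K(\nu)$.

The formula for $\Gamma'$ follows by completing the square and using $\Gamma^{-1}G=GN^{-1}$. For the other formula, recall that $R[x]=\min\{D[u]:Gu=x\}$. Under the constraint $a^Tu+\zeta t=\xi$,
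$$D'[(u,t)]=D[u]+2t\xi=D[u-\xi\zeta^{-1}D^{-1}a]+\xi^2\big(2\zeta^{-1}-\zeta^{-2}D^{-1}[a]\big).$$
Minimizing over $Gu=x$ gives (3.3). □

When $G$ has a kernel, weights can be added one at a time.

**Lemma 3.3** Any numbers $\mu_1,\dots,\mu_m\in(0,1]$, with $m\ge0$, are the weights of a pair with $F\in\mathbb R^{(m+1)\times m}$ and $T^{2m+1}=0$.

*Proof.* Start from $D=1$ and the empty $0\times1$ matrix $G$, for which $\chi(\nu)=\nu-1$. To add a weight $\mu\in(0,1]$, choose $0\ne e_0\in\ker G$ and put $a_0=(N^{-1}+D^{-1})^{-1}e_0$. Border with $\zeta=1$ and
$$a=\left(\frac{2(1-\mu)}{D^{-1}[a_0]+\mu N^{-1}[a_0]}\right)^{1/2}a_0.$$
Then $Ge=0$ and $2-D^{-1}[a]=\mu(2+N^{-1}[a])>0$. By (3.3), the old weights are preserved and the new weight is $\mu$.

After $m$ steps, $\chi(\nu)=(\nu-1)^{2m+1}$. Thus $T$ is a nilpotent matrix of order $2m+1$. □

For square $G$ all the weights must be handled together. Let $\phi(\mu)$ be the positive solution $\zeta$ of
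$$\zeta+\zeta^3=2/\mu.\tag{3.4}$$
The function $\phi$ is decreasing, and $\phi(1)=1$. The next lemma is a nonlinear analogue of the Cholesky factorization.

**Lemma 3.4** To each real symmetric positive-definite $M$ of order $m$ one can assign, continuously in $M$, a design $(D,G)$ and a non-singular matrix $V$ with the following properties.

(a) $G$ is lower triangular with positive diagonal $\zeta_1,\dots,\zeta_m$, and $D=G+G^T$.

(b) $V^T\Gamma V=I$ and $V^TRV=M$. In particular, the weights are the eigenvalues of $M$.

(c) If $M_{ji}=0$ for all $i<j$, then $\zeta_j=\phi(M_{jj})$.

*Proof.* For $m=1$, take $G=\phi(M)$ and $V=(1+G^2)^{-1/2}$.

Suppose that the assignment is made for order $m$. A positive-definite $M'$ of order $m+1$ with leading block $M$ can be written uniquely as
$$M'[(v,\tau)]=M[v-\tau g]+s\tau^2,\qquad g\in\mathbb R^m,\quad s>0.$$
Put $e_0=G^{-1}Vg$ and $a_0=(N^{-1}+\zeta^{-1}D^{-1})^{-1}e_0$. We border with $a=\vartheta a_0$, where $\zeta,\vartheta>0$ are to be determined. Define $V':(v,\tau)\mapsto(x,\xi)$ by $\tilde x=Vv$ and $\xi=\tau/\vartheta$. By (3.3), property (b) holds provided
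$$(1+\zeta^2)\vartheta^{-2}+N^{-1}[a_0]=1,\qquad2\zeta^{-1}\vartheta^{-2}-\zeta^{-2}D^{-1}[a_0]=s.$$
For each $\zeta>0$, the second equation determines $\vartheta>0$ and ensures that $D^{-1}[a]<2\zeta$. The first equation then reads
$$\Phi(\zeta):=\frac{1+\zeta^2}{2}\left(s\zeta+\frac{D^{-1}[a_0]}{\zeta}\right)+N^{-1}[a_0]=1.$$

Choose $X$ with $X^TNX=I$ and $X^TDX=\operatorname{diag}(d_i)$, and let $c_i$ be the entries of $X^{-1}e_0$. The entries of $X^Ta_0$ are $\zeta d_ic_i/(1+\zeta d_i)$. Therefore
$$\Phi(\zeta)=\frac s2(\zeta+\zeta^3)+\sum_i\frac{d_ic_i^2}{2}\left\{\frac{\zeta}{1+\zeta d_i}\cdot\frac{1+2\zeta d_i}{1+\zeta d_i}+\zeta\left(\frac{\zeta}{1+\zeta d_i}\right)^2\right\}.$$
Every factor inside the braces increases with $\zeta$, so $\Phi$ increases strictly from $0$ to $\infty$. The equation $\Phi(\zeta)=1$ thus has a unique root. Since $\Phi$ depends continuously on $M'$, so does the root. If $g=0$, the root is $\phi(s)$, which proves (c). □

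We now equalize the diagonal of $G$. We use the Poincaré–Miranda theorem (see Kulpa, 1997): a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $j$, its $j$th component is non-negative on one of the two faces normal to the $j$th axis and non-positive on the other.

**Lemma 3.5** Let $\mu_1,\dots,\mu_m>0$.

(a) These numbers are the weights of a pair with $F\in\mathbb R^{m\times m}$ for which $T$ has the single eigenvalue $(1-\zeta)/(1+\zeta)$, where
$$\sum_i\mu_i<\frac{2m}{\zeta}\le m+\sum_i\mu_i.\tag{3.5}$$
The pair comes from a design as in Lemma 3.4 with all $\zeta_j=\zeta$, and $H\le I$.

(b) There is a $t\in[1/\max_i\mu_i,\,1/\min_i\mu_i]$ such that $t\mu_1,\dots,t\mu_m$ are the weights of a pair with $F\in\mathbb R^{m\times m}$ and $T^{2m}=0$.

*Proof.* Put $M_0=\operatorname{diag}(\mu_i)$, and assume first that the $\mu_i$ are distinct. We construct an orthonormal basis $u_m,\dots,u_1$ depending continuously on $\theta=(\theta_2,\dots,\theta_m)\in[0,1]^{m-1}$.

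Set $\mathcal V_m=\mathbb R^m$. Suppose that the $j$-dimensional space $\mathcal V_j$ depends continuously on $\theta_{j+1},\dots,\theta_m$, and that the compression of $M_0$ to it has simple eigenvalues. Let $v_1,\dots,v_j$ be unit eigenvectors of this compression, in increasing order of the eigenvalues. They can be chosen continuously because a cube is simply connected. Let $u_j$ be the normalization of
$$\sum_{i=1}^j\theta_j^{\,i-1}(1-\theta_j)^{j-i}v_i,$$
with $u_1=v_1$ when $j=1$. Let $\mathcal V_{j-1}$ be the orthogonal complement of $u_j$ in $\mathcal V_j$. The new compression again has simple eigenvalues. For $0<\theta_j<1$ this follows from strict interlacing, and at an endpoint one eigenvalue is simply deleted.

Apply Lemma 3.4 to $tM(\theta)$, where $M(\theta)=(u_i^TM_0u_l)_{i,l}$ and $t>0$. The leading block of order $j$ of $M(\theta)$ represents the compression to $\mathcal V_j$. If $\theta_j=0$, then $M_{ji}=0$ for $i<j$, and $M_{jj}$ is the smallest eigenvalue of this block. Hence
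$$\zeta_j=\phi(tM_{jj})\ge\phi(tM_{11})=\zeta_1.$$
In the same way, $\zeta_j\le\zeta_1$ if $\theta_j=1$.

For $t=1$, the Poincaré–Miranda theorem gives a common zero of the functions $\zeta_j-\zeta_1$, $j\ge2$. For (b), add the variable $t$ and the function $\zeta_1-1$. This function is non-negative at the left end of the stated interval and non-positive at the right end. We obtain a point at which all $\zeta_j=1$. If some $\mu_i$ coincide, both conclusions follow by approximation, since the orthogonal group is compact and the $\zeta_j$ depend continuously on the matrix.

By Lemma 3.4(a), $\chi(\nu)=\det((\nu I-G^T)(\nu I-G))=(\nu-\zeta)^{2m}$. This gives the statements about $T$. Also $N-D=(I-G)^T(I-G)$, so $0<H\le I$. Finally, $R=G^{-1}+G^{-T}$ and $\Gamma^{-1}=I-GN^{-1}G^T$ give
$$\sum_i\mu_i=\operatorname{tr}(\Gamma^{-1}R)=\operatorname{tr}R-\operatorname{tr}(N^{-1}D)=\frac{2m}{\zeta}-\operatorname{tr}H,$$
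which proves (3.5). □

**Theorem 3.1** For every problem (1.1) and every $C$, there are a Hermitian positive-definite $P$ and a $\beta\in[\sigma_1^2,\sigma_q^2]$ such that
$$\mathcal L(P,\beta)^{k_*}=0.$$
If $B$, $E$ and $C$ are real, then $P$ can be taken real.

*Proof.* Put $m_0=\lceil q/r\rceil$ and $m_1=\lceil p/r\rceil-1$. Since $0\le p-q<r$, either $m_1=m_0$ or $m_1=m_0-1$. Hence $k_*=\max\{2m_0,2m_1+1\}$. Moreover,
$$m_0+(p-q)m_1\ge q.$$
Indeed, the left-hand side is $rm_0\ge q$ in the first case. In the second case it is $rm_0-(p-q)$, and $rm_0\ge p$.

Apply Lemma 3.5(b) to $\sigma_1^{-2},\dots,\sigma_{m_0}^{-2}$, and take $\beta=t\in[\sigma_1^2,\sigma_{m_0}^2]$. The remaining weights $\beta/\sigma_i^2$ are at most $1$. Divide them into $p-q$ lists, possibly empty, of at most $m_1$ elements each. Apply Lemma 3.3 to each list.

The direct sum of all these pairs has $F\in\mathbb R^{p\times q}$, the required weights, and $T^{k_*}=0$. Lemma 2.2 supplies $P$. □

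## 4. Convergence analysis

Theorem 3.1 shows that the spectral radius cannot measure the limits of (2.1). We therefore estimate the powers of the iteration matrix, in terms of
$$\Theta_k=(4k^4/\kappa)^{1/3}.$$

**Lemma 4.1** Let $T$ be a contraction of order $n$ with the single eigenvalue $\lambda=(1-\zeta)/(1+\zeta)$, where $\zeta>0$. Put $\omega=\min\{\zeta,1/\zeta\}$. Then, for $0<t<\omega$,
$$\|T^k\|\le e^{-2tk}\left(\frac{\omega+t}{\omega-t}\right)^n.$$

*Proof.* Let $\Delta=(I-T^*T)^{1/2}$ and $\|x\|=1$. Since $T^j\to0$, we have $\|T^kx\|^2=\sum_{j\ge k}\|\Delta T^jx\|^2$. The function
$$f(s)=\sum_{j\ge0}s^j\Delta T^jx=\Delta(I-sT)^{-1}x$$
is a vector polynomial of degree less than $n$ divided by $(1-\lambda s)^n$.

Put $\Psi(s)=(s-\lambda)/(1-\lambda s)$. Then $f/\Psi^n$ is analytic on $|s|\ge1$, including infinity. Its mean square is $1$ on the unit circle, and hence at most $1$ on every larger circle. Take the radius $\varrho=(1+t)/(1-t)$, which satisfies $\varrho|\lambda|<1$. On this circle,
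$$|\Psi|\le\frac{\varrho-|\lambda|}{1-\varrho|\lambda|}=\frac{\omega+t}{\omega-t}.$$
Parseval's identity now gives
$$\varrho^{2k}\|T^kx\|^2\le\sum_j\varrho^{2j}\|\Delta T^jx\|^2\le\left(\frac{\omega+t}{\omega-t}\right)^{2n}.$$
It remains to note that $\varrho\ge e^{2t}$. □

**Theorem 4.1** Let $0<\eta\le\frac12$ and $k\ge1$. For every problem with $\sigma_q^2/\sigma_1^2\le\kappa$, there are parameters $(P,\beta)$, depending also on $k$ and $\eta$, such that
$$|||\mathcal L(P,\beta)^k|||\le16\eta^{-2}\exp\big(-\min\{(1-\eta)\Theta_k,\ 10^{-4}\eta^3k\}\big).\tag{4.1}$$

*Proof.* We choose $\beta$, partition the weights into groups, and apply Lemma 3.5(a) to each group. We then add $p-q$ trivial pairs and use Lemma 2.2. It suffices to prove (4.1) for each group.

Put $L=804/\eta$. Call a group of size $m$ *balanced* if its number $\zeta$ satisfies
$$1/L\le\zeta\le1,\qquad2m/\zeta\le(1-\eta/2)k.\tag{4.2}$$
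For such a group, Lemma 4.1 with $t=\eta\zeta/4$ gives
$$\|T^k\|\le\exp\left(-2tk+\frac{4mt}{\zeta-t}\right)\le\exp\left(-2tk+2tk\,\frac{1-\eta/2}{1-\eta/4}\right)\le e^{-\eta tk/2}\le e^{-\eta^3k/6432}.$$
So balanced groups satisfy (4.1).

Initially take $\beta=(1-\eta)k\sigma_1^2$. Then all weights lie in $[(1-\eta)k/\kappa,\,(1-\eta)k]$.

*Case 1: the mean weight is at most $100$.* At least $q/2$ weights are at most $200$. Group each weight $\mu>L$ with $\lfloor\mu/L\rfloor$ of these. The groups can be chosen disjoint, since at most $100q/L\le q/2$ small weights are needed. Such a group has size $m\in(\mu/L,2\mu/L)$, and (3.5) gives
$$\mu<2m/\zeta\le\mu+201m\le(1+\eta/2)\mu\le(1-\eta/2)k.$$
It follows that $1/L<\zeta<4/L$, so the group is balanced.

Each remaining weight $\mu\le L$ forms a group by itself, with $\zeta=\phi(\mu)$. By (3.4),
$$\zeta\ge1/L,\qquad\zeta^3\le\frac{2\kappa}{(1-\eta)k}.$$
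Put $\delta=\min\{(k/(2\kappa))^{1/3},1/L\}$. Since $(1-\eta)^{1/3}\ge1-\eta/2$, we have $\min\{\zeta,1/\zeta\}\ge(1-\eta/2)\delta$. Lemma 4.1 with $n=2$ and $t=(1-\eta)\delta$ yields
$$\|T^k\|\le16\eta^{-2}e^{-2(1-\eta)\delta k}.$$
As $2k(k/(2\kappa))^{1/3}=\Theta_k$, this implies (4.1).

*Case 2: the mean weight exceeds $100$.* Decrease $\beta$ until the mean is $4$. The largest weight then satisfies $4\le\mu_1\le k/25$.

If $q<\mu_1$, use a single group. By (3.5), $4q<2q/\zeta\le5q<k/5$, so it is balanced.

Otherwise, deal the weights cyclically, in decreasing order, into $\lfloor q/\mu_1\rfloor$ groups. The mean group size $\bar m$ lies in $[\mu_1,2\mu_1)$. The sizes differ by at most $1$, and the sums of the weights differ by at most $\mu_1$. So each size lies in $[3\bar m/4,5\bar m/4]$, and each sum lies in $[3\bar m,5\bar m]$. By (3.5),
$$3\bar m<2m/\zeta\le25\bar m/4\le k/2,\qquad6/25\le\zeta\le5/6.$$
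All groups are balanced. □

The lower bounds rest on a conflict in the choice of $\beta$. We first show that a large $\beta$ is harmful, whatever $P$ is.

**Lemma 4.2** For all $(P,\beta)$, we have $\|T^k\|\ge1-\sqrt{k/\mu_1}$, where $\mu_1=\beta/\sigma_1^2$.

*Proof.* We work in the scaled variables, where $|||x|||=\|(I\pm\mathcal S)x\|$. Choose a unit vector $v$ with $v^*F^*H^{-1}Fv=1/\mu_1$. The vector $x_*=(0,v)$ solves the system with right-hand side $b=(Fv,0)$, and $|||x_*|||\ge1$.

Start from $x^{(0)}=0$. With $u=x^{(j+\frac12)}$, the iteration gives
$$(I-\mathcal S)x^{(j)}=u-(b-\mathcal Hu),\qquad(I+\mathcal S)x^{(j+1)}=u+(b-\mathcal Hu).$$
Consequently,
$$|||x^{(j+1)}|||^2-|||x^{(j)}|||^2=4\operatorname{Re}u^*(b-\mathcal Hu)\le v^*F^*H^{-1}Fv=1/\mu_1.$$
Thus $|||x^{(k)}|||\le\sqrt{k/\mu_1}\,|||x_*|||$. Since $\mathcal L^kx_*=x_*-x^{(k)}$, the triangle inequality completes the proof. □

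**Theorem 4.2** Consider any problem with $\sigma_2^2=\dots=\sigma_q^2=\kappa\sigma_1^2$. The following bounds hold for every Hermitian positive-definite $P$ and every $\beta>0$.

(a) If $1\le k<k_*$, then
$$|||\mathcal L^k|||\ge1-(8k^4/\kappa)^{1/5}.$$

(b) If $1\le k\le k_*-3$, $0<\theta<1$ and $k<\theta\kappa$, then
$$|||\mathcal L^k|||\ge\min\left\{1-\sqrt\theta,\ \frac{\rho^k}{1+k(\rho^{-1}-\rho)}\right\},$$
where $\rho=(\zeta-1)/(\zeta+1)$ and $\zeta>1$ solves $\zeta+\zeta^3=2\theta\kappa/k$.

*Proof.* Put $\mu=\mu_1/\kappa$ and $H_0=\mu FF^*$. The matrix $H^{-1/2}FF^*H^{-1/2}$ has the eigenvalue $1/\mu$ at least $q-1$ times, so
$$\operatorname{rank}(H-H_0)\le p-q+1=r.$$
Define $W_0$ from $H_0$ as $W$ was defined from $H$, and put $T_0=QW_0$. The Hermitian matrix $W-W_0$ has range $\mathcal U\subseteq\mathbb C^p\oplus\{0\}$ with $\dim\mathcal U\le r$, and it vanishes on $\mathcal U^\perp$.

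(a) Put $\eta=1-\|T^k\|$. We may assume that $\eta>0$. Lemma 4.2 gives
$$\mu\le k/(\kappa\eta^2).\tag{4.3}$$
The identity $I-(-T)^k=\sum_{j<k}(-T)^j(I+T)$ shows that $k\|(I+T)x\|\ge\eta\|x\|$ for all $x$. Take $x=(0,v)$, where $v$ is a unit right singular vector of $F$ for its largest singular value. Then $(I+T)x=2(I+\mathcal S)^{-1}x$ has norm $2(1+\|F\|^2)^{-1/2}$. Hence
$$\|F\|\le2k/\eta.\tag{4.4}$$

Now consider $\mathcal K=\mathcal U+\mathcal S\mathcal U+\dots+\mathcal S^{k-1}\mathcal U$. The even powers contribute at most $r\lceil k/2\rceil$ dimensions, all in $\mathbb C^p\oplus\{0\}$. The odd powers contribute at most $r\lfloor k/2\rfloor$ dimensions, all in $\{0\}\oplus\mathbb C^q$. Since $k<k_*$, either $r\lceil k/2\rceil<p$ or $r\lfloor k/2\rfloor<q$. So $\mathcal K$ is a proper subspace.

For $0\le j<k$ we have $Q^{-j}\mathcal U\subseteq(I-\mathcal S)^{1-k}\mathcal K$. There is therefore a unit vector $x$ with $Q^jx\perp\mathcal U$ for all these $j$. For this vector,
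$$T^kx-Q^kx=\sum_{j=0}^{k-1}T^{k-1-j}Q(W_0-I)Q^jx.$$
Since $\|W_0-I\|\le2\mu\|F\|^2$, the bounds (4.3) and (4.4) give
$$\eta\le2k\mu\|F\|^2\le\frac{8k^4}{\kappa\eta^4}.$$
This proves (a).

(b) If $\mu_1\ge k/\theta$, apply Lemma 4.2. Otherwise $\mu<k/(\theta\kappa)$, so $\zeta_0:=\phi(\mu)>\zeta$. Define
$$\psi(s)=\frac{s^k}{1+k(s^{-1}-s)},$$
which is increasing on $(0,1]$. We claim that the Hermitian matrix $(-1)^k\Omega T_0^k$ has at least $q$ eigenvalues not smaller than $\psi(\rho)$.

A singular value decomposition of $F$ splits $T_0$ and $\Omega$ simultaneously into $p-q$ blocks of order one and $q$ blocks of order two. Consider the block for a singular value $f>0$. On it,
$$W_0=\operatorname{diag}(w,1),\qquad w=\frac{1-\mu f^2}{1+\mu f^2}.$$
By (3.1), the eigenvalues of this block of $T_0$ are $\lambda_i=(1-\nu_i)/(1+\nu_i)$, where $\nu_1,\nu_2$ solve
$$\nu^2-\mu f^2(1+f^2)\nu+f^2=0.\tag{4.5}$$
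Let $Y_j$ be the corresponding block of $\Omega T_0^j$. We have $\operatorname{tr}Y_0=0$ and $\operatorname{tr}Y_1=w-1$. The Cayley–Hamilton theorem and the product rule for determinants give
$$\operatorname{tr}Y_k=(w-1)\sum_{j=0}^{k-1}\lambda_1^j\lambda_2^{k-1-j},\qquad\det Y_k=-w^k.\tag{4.6}$$

Suppose that $f\le\zeta_0$. Then the roots of (4.5) are conjugate or equal, so $|\lambda_1|=|\lambda_2|=s:=\sqrt w$. From $\mu f^2\le2\zeta_0/(1+\zeta_0^2)$ we get $s\ge(\zeta_0-1)/(\zeta_0+1)\ge\rho$. By (4.6), the two eigenvalues of $Y_k$ have opposite signs. Their moduli have product $s^{2k}$ and differ by at most $k(1-s^2)s^{k-1}$. The larger modulus is therefore at most $s^k(1+k(s^{-1}-s))$, and the smaller is at least $\psi(s)\ge\psi(\rho)$.

Suppose instead that $f>\zeta_0$. Then the roots are positive and distinct, with product $f^2>1$. Label them so that $\nu_1>f$ and $1/\nu_1<\nu_2<\nu_1$. It follows that $\lambda_1<-\rho$ and $|\lambda_2|<|\lambda_1|$. By (4.6), $(-1)^kY_k$ has positive trace. Its largest eigenvalue thus equals its norm, which is at least $|\lambda_1|^k\ge\psi(\rho)$. This proves the claim.

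Finally, the conditions $T_0^jx\perp\mathcal U$ for $0\le j<\lceil k/2\rceil$ define a subspace of codimension at most $r\lceil k/2\rceil$. On this subspace $T^jx=T_0^jx$ for $j\le\lceil k/2\rceil$. Identity (2.4), which also holds for $T_0$, then gives
$$x^*\Omega T^kx=x^*\Omega T_0^kx.$$
Since $k\le k_*-3\le2\lceil q/r\rceil-2$, the codimension is less than $q$. By the claim, the subspace contains a unit vector with $(-1)^kx^*\Omega T^kx\ge\psi(\rho)$. Hence $\|T^k\|\ge\psi(\rho)$. □

Let $\mathrm{IT}(p,q,\kappa,\varepsilon)$ be the least $k$ with the following property: every triple $(B,E,C)$ of the given sizes with $\sigma_q^2/\sigma_1^2\le\kappa$ admits parameters $(P,\beta)$ for which $|||\mathcal L(P,\beta)^k|||\le\varepsilon$. We can now determine this quantity.

**Theorem 4.3** Let $p\ge q\ge1$, and let $k_*$ be given by (1.3).

(a) If $0\le\varepsilon<1$ and $\kappa>8k_*^4/(1-\varepsilon)^5$, then $\mathrm{IT}(p,q,\kappa,\varepsilon)=k_*$.

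(b) If $\ell=\log(1/\varepsilon)\to\infty$ and $\ell/\kappa\to0$, then, uniformly in $p$ and $q$,
$$\mathrm{IT}(p,q,\kappa,\varepsilon)=(1+o(1))\min\left\{k_*,\ \frac{\kappa^{1/4}\ell^{3/4}}{\sqrt2}\right\}.$$

*Proof.* Theorem 3.1 gives $\mathrm{IT}\le k_*$. Part (a) then follows from Theorem 4.2(a).

For (b), put $k_0=(\kappa\ell^3/4)^{1/4}$. Then
$$\Theta_k=\ell\,(k/k_0)^{4/3},\qquad k_0/\ell\to\infty,\qquad k_0/\kappa\to0.$$
Fix $\gamma\in(0,1)$, and choose $\eta\in(0,\frac12]$ with $(1-\eta)(1+\gamma)^{4/3}>1$. For $k=\lceil(1+\gamma)k_0\rceil$, the right-hand side of (4.1) is eventually smaller than $e^{-\ell}$. This proves the upper bound.

Conversely, let $k\le(1-\gamma)\min\{k_*,k_0\}$, and take a problem as in Theorem 4.2. If $k\le3/\gamma$, part (a) of that theorem gives $|||\mathcal L^k|||\ge1-o(1)$.

If $k>3/\gamma$, then $k_*-k\ge\gamma k_*>3$. So part (b) applies, with any fixed $\theta\in((1-\gamma)^4,1)$. Uniformly for $k\le k_0$, we have $\zeta\sim(2\theta\kappa/k)^{1/3}\to\infty$. Both $k\log(1/\rho)$ and $\frac12k(\rho^{-1}-\rho)$ are therefore asymptotic to
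$$2k/\zeta\sim\theta^{-1/3}\Theta_k\le\theta^{-1/3}(1-\gamma)^{4/3}\ell.$$
Hence, for some constant $c<1$, we eventually have
$$|||\mathcal L^k|||\ge\min\left\{1-\sqrt\theta,\ \frac{e^{-c\ell}}{1+2\ell}\right\}>\varepsilon$$
for all $(P,\beta)$. None of these estimates depends on $p$ or $q$, and $\gamma$ is arbitrary. □

We remark that, when $k_*\ge k_0$, the step count predicted by (1.2) exceeds the optimum in (b) by the factor $(1+o(1))(\ell/4)^{1/4}$. To leading order, the worst-case gain from the $p^2$ real parameters in $P$ is thus independent of $\kappa$.

## 5. An explicit example

When $p\ge2q$, a terminating iteration can be written in closed form.

**Example 5.1** Let $u_i$ be orthonormal left singular vectors of $B^{-1/2}EC^{-1/2}$ belonging to the $\sigma_i$. Let $v_1,\dots,v_q$ be orthonormal vectors orthogonal to all the $u_i$. Choose any $\beta\in(0,\sigma_1^2]$, put $\mu_i=\beta/\sigma_i^2$, and set
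$$w_i=\sqrt{\frac{1-\mu_i}{1+\mu_i}}\,u_i+\sqrt{\frac{2\mu_i}{1+\mu_i}}\,v_i,\qquad P=B^{1/2}\Big(I+\sum_{i=1}^q(\mu_i^{-1}-1)w_iw_i^*\Big)B^{1/2}.$$
Then $\mathcal L(P,\beta)^3=0$.

To verify this, we may assume $B=I$ and $C=I$, after a block-diagonal congruence. The pair (2.3) then splits into trivial pairs and $q$ pairs with $F$ of size $2\times1$. For such a pair with weight $\mu$, the eigenvalues of $H$ are $1$ and $\mu$, and
$$F^TH^{-1}F=\frac1\mu,\qquad F^TF=\frac{3-\mu}{1+\mu},\qquad F^THF=2-\mu.$$
The polynomial (3.1) is therefore
$$\nu^3-(\operatorname{tr}H+F^THF)\nu^2+\big(\det H+(1+\det H)F^TF\big)\nu-(\det H)F^TH^{-1}F=(\nu-1)^3.$$

The test problem of Bai & Golub (2007, Example 5.1) has $p=2q$. Their optimal scalar AHSS iteration takes between 18 and 43 steps on it (their Table 2). The matrix $P$ above solves it in three steps in exact arithmetic, for every mesh size and every $C$. This compares step counts only: $P$ is generally dense, and forming it requires a singular value decomposition.

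## 6. Further extensions

The natural norm depends on the parameters. By Lemma 2.1, Theorems 4.2 and 4.3(a) hold unchanged in the Euclidean norm and in every block-diagonal energy norm. We now show that Theorem 4.3(b) holds in the fixed norm
$$\|x\|_0^2=y^*By+\sigma_1^2\,z^*Cz,$$
under the additional assumption that $\ell/\log\kappa\to\infty$.

Only the upper bound needs proof. Take the parameters of Theorem 4.1 with $k\le\kappa$, and let implied constants depend only on $\eta$. In both cases of that proof, $\frac12\le\beta/\sigma_1^2\le k$. Hence all weights are at least $1/(2\kappa)$.

In a balanced group, $G$ is triangular, and both $G+G^T$ and $G^{-1}+G^{-T}$ are positive definite. Their diagonal entries are $2\zeta$ and $2/\zeta$, respectively. So the entries of $G$ are at most $2\zeta$ in modulus, and those of $G^{-1}$ are at most $2/\zeta$. By (4.2), $\|G\|\le k$ and $\|G^{-1}\|\le k$. In the remaining groups, $G=\zeta\in[1/L,(4\kappa)^{1/3}]$.

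It follows that
$$\|F\|=O(\kappa),\qquad H\le I,\qquad\|H^{-1}\|=O(\kappa^3).$$
The last bound uses $GH^{-1}G^T\le2\kappa I$ in each group.

Now let $\|\Lambda^{1/2}x\|=1$. Then $1\le|||x|||=O(\kappa)$, while $\|x\|_0\le\sqrt2$ and $1/\|x\|_0=O(\kappa^{3/2})$. Therefore
$$\|\mathcal L^k\|_0\le O(\kappa^{5/2})\,|||\mathcal L^k|||.$$
The extra factor is $e^{o(\ell)}$, so the proof of Theorem 4.3(b) applies unchanged.

## 7. Conclusion

For the saddle-point problem (1.1) with a prescribed Schur complement preconditioner, we have determined the worst-case gain available from the leading block of the stationary AHSS iteration. The convergence factor (1.2) can always be replaced by zero. The number of steps needed for termination is at most $\lceil p/(p-q+1)\rceil+\lceil q/(p-q+1)\rceil$, and this is sharp for large $\kappa$. Below that number of steps, and in the range $1\ll\log(1/\varepsilon)\ll\kappa$, the fourth-root dependence found by Bai and Golub persists. The best matrix parameter lowers the exponent of $\log(1/\varepsilon)$ from $1$ to $3/4$, and no further.

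These results count iterations in exact arithmetic and do not address the cost of constructing or applying $P$. The lower bounds apply in particular to sparse or otherwise inexpensive choices of $P$. It remains open how much of the improvement such choices can retain.
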